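# The Critical Step-Size of Asynchronous Partitioned Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous partitioned dual decomposition algorithm of Notarnicola, Carli and Notarstefano, both endpoints of an edge hold a multiplier for the same constraint. A node that overshoots can therefore be corrected by its neighbors. We ask how long a step this redundancy permits. For $\sigma$-strongly convex local costs and networks of maximum degree $\Delta$, we show that the critical common step-size is $(4+o(1))\sigma/\Delta$. This is twice the value up to which every update is guaranteed to be an ascent step. Below $4\sigma/(\Delta+3)$ the algorithm converges almost surely, with an $O(1/t)$ rate in expectation. At or above $K\sigma/\Delta$, for any $K>4$ and large $\Delta$, it can fail to converge even in probability, on a quadratic program over a tree. In particular, the published step-size rule, of order $\sigma/\sqrt\Delta$, is not valid for large degrees.

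## I. Introduction

In a partitioned optimization problem, each node of a network owns a block of the decision variable. Its cost and constraints involve only that block and the blocks of its neighbors. The Asynchronous Partitioned Dual Decomposition algorithm (AsynPDD) of [1] solves such problems using local copies, random timers and constant step-sizes. It dualizes each coherence constraint twice, once at each end of the edge. In this paper we study what this duplication does for stability: how large can the step-size be, if we ask only that the algorithm converges?

Two lines of work are relevant: step-size conditions for randomized coordinate methods, and the stability theory of random recursions.

Asynchronous dual methods such as [1], [2] are analyzed as randomized block-coordinate methods [3], with steps short enough that each update improves the objective. For overlapping blocks, expected separable overapproximations [4], [5] give steps that improve it on average. The overlap between the dual variables of adjacent nodes is used in [6] to design neighbor-selection rules. Local step-size conditions under delays are given in [7], and tight limits on the delays compatible with linear speedup in [8]. These results do not say whether convergence is lost once the objective stops improving on average.

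For a single random recursion it often is not. Almost sure stability is weaker than mean-square stability [9], and the regime between them produces heavy tails [10], also in stochastic gradient methods [11]. Random step-sizes can exploit this difference to accelerate gradient descent [12]. For AsynPDD the difference is large. We give a problem on a star that is solved almost surely with steps about $\Delta/2$ times longer than the ascent limit.

Our main contribution is to show that, in the worst case over networks, this difference disappears. We first give a local condition for almost sure convergence, which for a common step-size reads $\alpha<4\sigma/(\Delta+3)$. We then prove that the constant $4$ cannot be improved. The proof couples many stars, each stable on its own, so that their rare overshoots sustain one another. As a consequence, the convergence theorem for AsynPDD [1, Theorem III.8] is false as stated, even when all nodes use the same step-size.

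The convergence proof is an expected-ascent computation in the manner of [4], [5]. The matching non-convergence theorem is the main result, and we know of no earlier result of this kind for asynchronous dual methods. It uses Kashin's splitting theorem [13] and a Foster–Lyapunov drift argument [14]. The idea that spreading over many independent sites makes typical growth follow moment growth is familiar from directed polymers [15].

Section II recalls the algorithm and presents two examples. Section III proves the two bounds, and Section IV concludes.

## II. Problem Set-up and Motivating Examples

### A. Problem Set-up

Consider a connected undirected graph with $n$ nodes and neighbor sets $\mathcal N_i$, and the problem

$$
\min_x\ \sum_{i=1}^n f_i\big(x_i,\{x_j\}_{j\in\mathcal N_i}\big)\quad\text{subj. to}\quad \big(x_i,\{x_j\}_{j\in\mathcal N_i}\big)\in X_i\ \text{ for all } i. \tag{1}
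$$

We write $|\cdot|$ for the Euclidean norm and work under the hypotheses of [1].

**Assumption II.1.** Each $f_i$ is real-valued and $\sigma_i$-strongly convex. Each $X_i$ is convex and compact. For some $x$, the vector $(x_i,\{x_j\}_{j\in\mathcal N_i})$ lies in the relative interior of $X_i$ for every $i$. □

**Assumption II.2.** The waiting times of the local timers are independent and have the same exponential law. Hence the nodes $k_0,k_1,\dots$ whose timers fire are independent and uniformly distributed. □

In AsynPDD, node $i$ stores copies $y_i=(x_i^{(i)},\{x_j^{(i)}\}_{j\in\mathcal N_i})$ and multipliers $\lambda_i^{(i,j)},\lambda_j^{(i,j)}$ for $j\in\mathcal N_i$. When its timer fires, it adds $\alpha_i(x_i^{(i)}-x_i^{(j)})$ to $\lambda_i^{(i,j)}$ and $\alpha_i(x_j^{(i)}-x_j^{(j)})$ to $\lambda_j^{(i,j)}$.

The copies depend only on the net multipliers $\lambda_{ij}:=\lambda_i^{(i,j)}-\lambda_i^{(j,i)}$, which we stack in a vector $\lambda$. Put

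$$A_i\lambda:=\Big(\sum_{j\in\mathcal N_i}\lambda_{ij},\ \{-\lambda_{ji}\}_{j\in\mathcal N_i}\Big).$$

Then $y_i$ is the minimizer in the $i$-th term of the dual function

$$q(\lambda)=\sum_i\min_{y\in X_i}\big(f_i(y)+\langle A_i\lambda,y\rangle\big).$$

The gradient $g=\nabla q(\lambda)=\sum_iA_i^\top y_i$ has blocks $g_{ij}=x_i^{(i)}-x_i^{(j)}$.

Let $P_k$ be the coordinate projection onto the blocks $\lambda_{kj},\lambda_{jk}$, $j\in\mathcal N_k$. The algorithm is

$$\lambda(t+1)=\lambda(t)+\alpha_{k_t}P_{k_t}\nabla q(\lambda(t)). \tag{2}$$

This is the coordinate iteration analyzed in [1]: all copies, including those of the node that fired, are refreshed before the next firing. The duplication of the constraints is expressed by $\sum_kP_k=2I$.

Under Assumption II.1, problem (1) has a unique solution $x^\star$ with cost $f^\star$, and $q$ attains the maximum value $f^\star$ at some $\lambda^\star$. We write $\Phi:=f^\star-q\ge0$ for the dual gap. The conjugate of a $\sigma_i$-strongly convex function has a $1/\sigma_i$-Lipschitz gradient, so

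$$q(\lambda+v)\ge q(\lambda)+\langle g,v\rangle-\sum_i\frac{|A_iv|^2}{2\sigma_i}. \tag{3}$$

The *critical step-size* $\alpha_c(\Delta,\sigma)$ is the supremum of those $\alpha$ for which (2), with all $\alpha_i=\alpha$, gives $\Phi(\lambda(t))\to0$ in probability on every problem with $\sigma_i=\sigma$ and degrees at most $\Delta$.

By (3), no update decreases $q$ if $\alpha\le2\sigma/(\Delta+1)$. In contrast, [1, Theorem III.8] asserts convergence in probability whenever

$$0<\alpha_i\le 1/L_i,\qquad L_i=\Big(2\sum_{j\in\mathcal N_i}(1/\sigma_i+1/\sigma_j)^2\Big)^{1/2}. \tag{4}$$

This would give $\alpha_c\ge\sigma/\sqrt{8\Delta}$.

**Remark II.3.** Adding $\langle A_i\lambda^0,\cdot\rangle$ to each $f_i$ leaves the total cost in (1) unchanged and replaces $q(\lambda)$ by $q(\lambda+\lambda^0)$. A counterexample started at $\lambda^0$ therefore yields one started at zero. □

### B. Motivating Examples

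Take a star with center $0$ and $\Delta$ leaves, scalar states and $f_i(y)=|y|^2/2$. Let $X_0=[-1,1]\times\{0\}^\Delta$, and let $X_j=\{0\}$ at the leaves. Put $u=\sum_j\lambda_{0j}$ and let $\operatorname{sat}$ be the projection onto $[-1,1]$. Then $\frac12\min\{u^2,1\}\le\Phi\le\frac12u^2$, and

$$
u^+=\begin{cases}u-\Delta\alpha_0\operatorname{sat}u&\text{if the center fires,}\\ u-\alpha_j\operatorname{sat}u&\text{if leaf $j$ fires.}\end{cases}
$$

The multipliers of the center act through their sum. The curvature of $q$ along their block is therefore $\Delta$, whereas (4) gives $L_0=\sqrt{8\Delta}$.

*1) Slow neighbors.* Let $\Delta=128$, $\alpha_0=1/32$, $\alpha_j=1/512$ and $u(0)=1$. These steps satisfy (4), and the set $0<|u|\le3$ is invariant. If $|u|\le1$, the changes of $1/|u|$ over the $n$ possible firings sum to $(-\frac23+\frac{128}{511})/|u|$. If $|u|\ge1$, then $|u^+|\ge1/2$. Hence

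$$\mathbb E\big[\,|u^+|^{-1}\mid u\,\big]\le\big(1-\tfrac1{3n}\big)|u|^{-1}+2 .$$

Thus $\mathbb E|u(t)|^{-1}$ stays bounded, and $\Phi$ does not tend to zero in probability.

*2) A common step-size.* Now let $\Delta$ be arbitrary and let all steps equal $\alpha\le1$. The changes of $|u|$ over the $n$ possible firings sum to

$$\big||u|-\Delta\alpha|\operatorname{sat}u|\big|-|u|-\Delta\alpha|\operatorname{sat}u|=-2\min\{|u|,\Delta\alpha|\operatorname{sat}u|\}.$$

By supermartingale convergence, $u(t)\to0$ almost surely. The center may multiply the error by $\Delta-1$, but the leaves repair the damage.

The first example contradicts [1, Theorem III.8] only by suppressing the corrections of the neighbors. The second suggests that, with a common step, (4) might be valid and even conservative. We show that it is not.

## III. Step-Size Analysis of Asynchronous Partitioned Dual Decomposition

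### A. Convergence Below the Threshold

For $j\in\mathcal N_i$, define

$$c_{ij}:=2(\alpha_i+\alpha_j)-\frac{\alpha_i^2}{\sigma_j}-\alpha_j^2\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big).$$

**Theorem III.1.** *Let Assumptions II.1 and II.2 hold. Suppose that, at every node $i$,*

$$c_{ij}>0\ \text{ for all } j\in\mathcal N_i,\qquad \alpha_i^2\sum_{j\in\mathcal N_i}\frac1{c_{ij}}<\sigma_i. \tag{5}$$

*Then $\mathbb E\,\Phi(\lambda(t))=O(1/t)$. Moreover, almost surely $\Phi(\lambda(t))\to0$ and every copy of $x_i$ converges to $x_i^\star$. If $\alpha_i=\alpha$, $\sigma_i=\sigma$ and the maximum degree is $\Delta$, then (5) is equivalent to $\alpha<4\sigma/(\Delta+3)$.*

*Proof.* We first show that $\Phi$ decreases on average, and then bound the distance to $\lambda^\star$.

Apply (3) with $v=\alpha_kP_kg$, sum over $k$, and collect the terms containing $\{g_{ij}\}_{j\in\mathcal N_i}$ for a fixed $i$. The firing of $i$ contributes

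$$\sum_j\Big(\alpha_i-\frac{\alpha_i^2}{2\sigma_j}\Big)|g_{ij}|^2-\frac{\alpha_i^2}{2\sigma_i}\Big|\sum_jg_{ij}\Big|^2.$$

The firing of $j\in\mathcal N_i$ contributes $\big(\alpha_j-\frac{\alpha_j^2}2(\frac1{\sigma_i}+\frac1{\sigma_j})\big)|g_{ij}|^2$. By the Cauchy–Schwarz inequality, the total is

$$\frac12\sum_jc_{ij}|g_{ij}|^2-\frac{\alpha_i^2}{2\sigma_i}\Big|\sum_jg_{ij}\Big|^2\ \ge\ \frac12\Big(1-\frac{\alpha_i^2}{\sigma_i}\sum_j\frac1{c_{ij}}\Big)\sum_jc_{ij}|g_{ij}|^2 .$$

So, for some $\kappa>0$,

$$n\,\mathbb E[\Phi(\lambda^+)-\Phi(\lambda)\mid\lambda]\le-\kappa|g|^2. \tag{6}$$

Let $\Psi(\lambda)=\sum_{i}\sum_{j\in\mathcal N_i}|\lambda_{ij}-\lambda^\star_{ij}|^2/(\alpha_i+\alpha_j)$ and $\bar\alpha=\max_i\alpha_i$. Expanding the squares and using the concavity of $q$ gives

$$n\,\mathbb E[\Psi(\lambda^+)-\Psi(\lambda)\mid\lambda]\le2\langle g,\lambda-\lambda^\star\rangle+\bar\alpha|g|^2\le-2\Phi(\lambda)+\bar\alpha|g|^2 .$$

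Add $\bar\alpha/\kappa$ times (6) and telescope. Since $\mathbb E\,\Phi(\lambda(t))$ is nonincreasing,

$$\mathbb E\,\Phi(\lambda(t))\le\frac{n}{2(t+1)}\Big(\Psi(\lambda(0))+\frac{\bar\alpha}{\kappa}\Phi(\lambda(0))\Big).$$

By (6), $\Phi(\lambda(t))$ is a nonnegative supermartingale. It converges almost surely, and its limit is zero by Fatou's lemma.

The Lagrangian equals $f^\star$ at the copies $y_i^\star$ of $x^\star$. Strong convexity then gives $\sum_i\frac{\sigma_i}2|y_i-y_i^\star|^2\le\Phi$, which proves convergence of the copies. Finally, in the homogeneous case $c_{ij}=4\alpha-3\alpha^2/\sigma$, and (5) becomes $\alpha(|\mathcal N_i|+3)<4\sigma$. ∎

**Remark III.2.** A common step $\alpha\le\sigma/\sqrt{8\Delta}$ satisfies (5) for $\Delta\le121$. For arbitrary degrees, (4) has a simple repair. The proof is unchanged if each node uses one step for the multipliers of its own state and another for those of its neighbors' states. In (5), $\alpha_i$ is then a step of the first kind and $\alpha_j$ one of the second. For $\sigma_i=\sigma$, the values $\sigma/\sqrt{8|\mathcal N_i|}$ and $\sigma/2$ give $c_{ij}\ge\sigma/2$ and satisfy (5) on every graph. □

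### B. Non-Convergence Above the Threshold

**Theorem III.3.** *For every $K>4$ there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$, $\sigma>0$ and $\alpha\ge K\sigma/\Delta$. There is a quadratic program (1) on a tree of maximum degree $\Delta$, satisfying Assumption II.1 with $\sigma_i=\sigma$, on which AsynPDD with $\alpha_i=\alpha$, $\lambda(0)=0$ and timers as in Assumption II.2 satisfies*

$$\sup_{t\ge0}\ \mathbb E\big[\Phi(\lambda(t))^{-\nu}\big]<\infty\quad\text{for some }\nu>0. \tag{7}$$

*In particular, $\sup_t\Pr(\Phi(\lambda(t))\le\varepsilon)\to0$ as $\varepsilon\to0$, and $\Pr(\Phi(\lambda(t))\to0)=0$.*

Theorems III.1 and III.3 together give

$$\frac{4\sigma}{\Delta+3}\ \le\ \alpha_c(\Delta,\sigma)\ \le\ (4+o(1))\frac\sigma\Delta\qquad(\Delta\to\infty).$$

The common step $5\sigma/\Delta$ satisfies (4) for $\Delta\ge200$. So (4) fails for common steps as well.

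The idea of the proof is as follows. On the star of Section II-B with $\Delta\alpha>4$, the linearized recursion has a growing $p$-th moment for some $p<2$. We take $h$ such stars, whose centers we call hubs. If the error is spread over many hubs, its $\ell^p$ norm typically grows, because their timers are independent. If it is concentrated on a few hubs, the rest of the network redistributes a small part of it over all of them. Spreading a vector of given Euclidean length multiplies its $\ell^p$ norm by $h^{1/p-1/2}$, which pays for the losses.

### C. A Tree of Coupled Hubs

Fix $K_0$ with $4<K_0<\min\{K,5\}$. Since $(K_0-1)^2-1-2K_0>0$, we can fix $p\in(3/2,2)$ such that

$$3\gamma:=(K_0-1)^p-1-pK_0>0 .$$

Fix an integer $\ell$ with $\ell(1/p-1/2)\ge6$, and put $N=2\ell$. Below, $c$ and $C$ denote positive constants depending only on $K_0,p,\ell$. We assume throughout that $\Delta$ is large in terms of $K,K_0,p,\ell$. Set

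$$a=\frac{K_0}\Delta,\qquad\delta=\frac1\Delta,\qquad\mu=\frac1{\Delta^2},\qquad r=\Big\lfloor\frac{\Delta-1}2\Big\rfloor,\qquad h=(2r)^\ell .$$

We use Kashin's theorem [13] in the following form. *There is an absolute constant $c_0>0$ such that, for every even $h$, some subspace $E\subset\mathbb R^h$ satisfies $\|z\|_1\ge c_0\sqrt h\,|z|$ for all $z\in E\cup E^\perp$.* By Hölder's inequality,

$$\|z\|_p\ge c_0\,h^{1/p-1/2}|z|,\qquad z\in E\cup E^\perp. \tag{8}$$

Let $G$ be the symmetric matrix acting as $1$ on $E$ and as $1/2$ on $E^\perp$.

*1) The graph.* Take the complete $2r$-ary tree of depth $\ell$, and call its $h$ leaves *hubs*. Subdivide every edge by a new node, called a *relay*. Then attach $\Delta-1$ pendant nodes to each hub. The result is a tree of maximum degree $\Delta$.

Label $2r$ of the pendant nodes of hub $i$ as $k^\pm_{\beta i}$, $\beta=1,\dots,r$, and call them *marked*. Let $v_0(i)=i,v_1(i),\dots,v_N(i)$ be the path from $i$ to the root. Its nodes of odd index are relays. The state of every node has one component indexed by $0$ and one for each pair $(\beta,i)$.

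*2) The local problems.* We name three families of coordinate vectors in the space of $\lambda$.

- For a hub $i$ and $j\in\mathcal N_i$, let $e_{ij}$ select component $0$ of $\lambda_{ij}$.
- Let $\eta^\pm_{\beta i}$ select component $0$ of $\lambda_{ki}$, where $k=k^\pm_{\beta i}$.
- For $1\le j\le N$, let $\xi^j_{\beta i}$ select component $(\beta,i)$ of $\lambda_{vv'}$, where $\{v,v'\}=\{v_{j-1}(i),v_j(i)\}$ and $v$ is the relay.

These vectors are all distinct. Define

$$
\begin{aligned}
\psi_i&=\sum_{j\in\mathcal N_i}e_{ij}+\delta\sum_{\beta=1}^r(\eta^+_{\beta i}-\eta^-_{\beta i}),\\
\varphi^0_{\beta i}&=\eta^+_{\beta i}+\eta^-_{\beta i}+\xi^1_{\beta i},\qquad
\varphi^j_{\beta i}=\xi^j_{\beta i}+\xi^{j+1}_{\beta i}\ \ (0<j<N),\qquad
\varphi^N_{\beta i}=\xi^N_{\beta i}.
\end{aligned}
$$

Assign $\psi_i$ to hub $i$, and $\varphi^j_{\beta i}$ to node $v_j(i)$.

Each vector assigned to a node $k$ lies in the range of $A_k^\top$. For a relay, this uses the fact that it has exactly two neighbors. So the vectors assigned to $k$ are the columns of $A_k^\top B_k$ for a matrix $B_k$. The columns of $B_k$ are orthogonal. Their squared lengths are $1+2r\delta^2\le1+1/\Delta$ for $\psi_i$, and at most $3$ otherwise.

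Define a block-diagonal weight matrix $D$ as follows. It equals $a$ on each $\psi_i$, $\mu$ on each $\varphi^j_{\beta i}$ with $j<N$, and $\mu G$ on the block $(\varphi^N_{\beta i})_i$ for each $\beta$. Let $D_k$ be its block for node $k$, and set

$$X_k=\{\alpha^{-1}B_kD_kw:\|w\|_\infty\le1\},\qquad f_k(\alpha^{-1}B_kD_kw+y')=\frac{w^\top D_kw}{2\alpha}+\frac\sigma2|y'|^2,$$

where $y'$ is orthogonal to the range of $B_k$. At pendant nodes $B_k$ is empty and $X_k=\{0\}$.

The quadratic $f_k$ is $\sigma$-strongly convex, because

$$\alpha^{-1}\|B_kD_kB_k^\top\|\le a(1+1/\Delta)/\alpha<1/\sigma. \tag{9}$$

Each $X_k$ is a polytope with $0$ in its relative interior. Thus Assumption II.1 holds, with $x^\star=0$ and $f^\star=0$.

*3) The dynamics.* Let $F$ be the matrix with rows $\psi_i^\top$ and $(\varphi^j_{\beta i})^\top$. Write $s=F\lambda=(u,\rho)$, with entries $u_i$ and $\rho^j_{\beta i}$. Let $\Pi$ be the projection onto the cube $\|w\|_\infty\le1$ in the norm defined by $D$. Outside the block of the root it acts entrywise as $\operatorname{sat}$.

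The local problems together minimize $\frac12w^\top Dw+s^\top Dw$ over the cube, so $w=-\Pi(s)$. Hence a firing of node $k$ gives

$$s^+=s-FP_kF^\top D\,\Pi(s). \tag{10}$$

Testing with $w=-s/\max\{1,|s|\}$ and using $D\succeq\frac\mu2I$, we also get

$$\Phi(\lambda)\ge\frac\mu{4\alpha}\min\{|s|^2,1\}. \tag{11}$$

The entries of $FP_kF^\top$ follow from the definitions.

- The $\psi\psi$ block is diagonal. The number $a_{ki}:=a\langle\psi_i,P_k\psi_i\rangle$ equals $K_1:=a(\Delta+2r\delta^2)\in(4,5)$ if $k=i$. It equals $a(1+\delta^2)$ at marked neighbors of $i$, $a$ at the other neighbors of $i$, and zero elsewhere.
- The only nonzero mixed entries are $\langle\psi_i,P_k\varphi^0_{\beta i}\rangle=\pm\delta$, for $k=k^\pm_{\beta i}$.
- Let $F_\varphi$ consist of the $\varphi$ rows. Then $F_\varphi F_\varphi^\top$ acts on the index $j$ as the tridiagonal matrix $\Gamma$ with diagonal $(3,2,\dots,2,1)$ and off-diagonal entries $1$. The $\varphi$ rows are linearly independent, so $0\prec\Gamma\preceq4I$.

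Let $\mu\hat G$ be the $\varphi$ block of $D$. For $\|s\|_\infty\le1$, the map (10) coincides with the linear map $R_k$ given by

$$
\begin{aligned}
u_i^+&=(1-a_{ki})u_i\ \big[\mp\,\delta\mu\,\rho^0_{\beta i}\big],\\
\rho^+&=\rho+d_k\ \big[\mp\,\zeta_{\beta i}\big],\qquad d_k:=-\mu F_\varphi P_kF_\varphi^\top\hat G\rho .
\end{aligned} \tag{12}
$$

The bracketed terms are present only for $k=k^\pm_{\beta i}$. The vector $\zeta_{\beta i}$ has the entry $a\delta u_i$ at the position of $\rho^0_{\beta i}$ and is zero elsewhere.

Write $\rho_\beta=(\rho^0_\beta,\dots,\rho^N_\beta)$ with $\rho^j_\beta\in\mathbb R^h$, and put $T=(\Gamma\otimes I_h)\operatorname{diag}(I_h,\dots,I_h,G)$. From $\sum_kP_k=2I$, $\|F_\varphi\|^2\le4$ and $\|\hat G\|\le1$ we obtain

$$\sum_k(d_k)_\beta=-2\mu T\rho_\beta,\qquad\sum_k|d_k|^2\le32\mu^2|\rho|^2. \tag{13}$$

The next lemma shows that saturation cannot send the iterate directly to the optimum.

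**Lemma III.4.** *The set $\mathcal S=\{s:\|u\|_\infty\le K_1-1\}$ is invariant under (10), and $|s|/5\le|s^+|\le5|s|$ on $\mathcal S$.*

*Proof.* If hub $i$ fires, then $u_i^+=u_i-K_1\operatorname{sat}u_i$. For $|u_i|\le1$ this gives $|u_i^+|=(K_1-1)|u_i|$. For $1\le|u_i|\le K_1-1$ it gives $|u_i^+|=K_1-|u_i|\in[1,K_1-1]$.

If a neighbor of $i$ fires, then $|u_i^+|\le1+\delta\mu$ when $|u_i|\le1$. When $|u_i|\ge1$ we have $|u_i^+|\le|u_i|$, since $\delta\mu<a$. So $\mathcal S$ is invariant.

Let $s^\circ$ be obtained from $s$ by replacing each $u_i$ with $u_i-a_{ki}\operatorname{sat}u_i$. The formulas above give $|s|/4\le|s^\circ|\le4|s|$. The projection $\Pi$ does not increase the $D$-norm of any block, so the $\varphi$ block of $D\Pi(s)$ has length at most $\mu|\rho|$. Hence $|s^+-s^\circ|\le(\delta\mu+4\mu+a\delta)|s|\le|s|/20$. ∎

### D. A Function That Grows Near the Optimum

We measure $\rho$ by the signal that its mean dynamics will deliver to the hubs. For $z=(z^0,\dots,z^N)$ with $z^j\in\mathbb R^h$, define

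$$W(z)=\int_0^\infty e^{-t}\,\big\|(e^{-tT}z)^0\big\|_p^p\,dt .$$

**Lemma III.5.** *For all $z$,*

$$c\,h^{1/p-1/2}|z|\le W(z)^{1/p}\le C\,h^{1/p-1/2}|z|, \tag{14}$$

$$\langle\nabla W(z),-Tz\rangle=W(z)-\|z^0\|_p^p. \tag{15}$$

*Proof.* Conjugating $T$ by $\operatorname{diag}(I,\dots,I,G^{1/2})$ gives a positive definite matrix, so $\|e^{-tT}\|\le\sqrt2$. The upper bound in (14) follows by Hölder's inequality. For (15), differentiate

$$W(e^{-\tau T}z)=e^\tau\int_\tau^\infty e^{-t}\|(e^{-tT}z)^0\|_p^p\,dt$$

at $\tau=0$.

For the lower bound, split $z^j=z^j_1+z^j_2$ with $z^j_1\in E$ and $z^j_2\in E^\perp$. Put $T_1=\Gamma$ and $T_2=\Gamma\operatorname{diag}(1,\dots,1,\frac12)$. Then

$$(e^{-tT}z)^0=\sum_{m=1}^2\sum_{j=0}^N[e^{-tT_m}]_{0j}\,z^j_m .$$

We claim that the $2(N+1)$ scalar coefficient functions are linearly independent on $[0,1]$.

First, $T_1$ and $T_2$ have no common eigenvalue. Let $\chi_j$ be the characteristic polynomial of the leading $j\times j$ block of $\Gamma$. The characteristic polynomial of $\Gamma\operatorname{diag}(1,\dots,1,\omega)$ is

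$$x\chi_N(x)-\omega\big(\chi_N(x)+\chi_{N-1}(x)\big).$$

A common root for $\omega=1$ and $\omega=\frac12$ is nonzero, since $\Gamma\succ0$. It would therefore satisfy $\chi_N(x)=\chi_{N-1}(x)=0$. The three-term recurrence would then give $\chi_0(x)=0$, whereas $\chi_0=1$.

Now suppose that $(e^{-tT_1}b_1)_0+(e^{-tT_2}b_2)_0=0$ on $[0,1]$, for some $b_1,b_2\in\mathbb R^{N+1}$. The spectra are disjoint, so each term vanishes identically. Thus $(T_m^jb_m)_0=0$ for all $j\ge0$. Since $T_m$ is tridiagonal with nonzero superdiagonal, $b_m=0$. This proves the claim.

Consequently there are bounded functions $\pi_{mj}$ on $[0,1]$, depending only on $N$, such that

$$z^j_m=\int_0^1\pi_{mj}(t)\,(e^{-tT}z)^0\,dt .$$

Hence $\|z^j_m\|_p\le CW(z)^{1/p}$, and (8) completes the proof. ∎

Set

$$\theta=\frac{\gamma(\delta\mu)^p}{2r\mu},\qquad M(\rho)=\|\rho\|_*^p:=\theta\sum_{\beta=1}^rW(\rho_\beta),\qquad V(s)=\|u\|_p^p+M(\rho).$$

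We record three facts about these functions.

First, let $\Theta=\theta^{1/p}h^{1/p-1/2}$. We have $\theta^{1/p}\ge c\Delta^{-3}$ and $h^{1/p-1/2}\ge c\Delta^6$, so $\Theta\ge c\Delta^3$. By (14) and $r^{1/p-1/2}\le\Delta^{1/6}$,

$$c\,\Theta|\rho|\le\|\rho\|_*\le C\Delta^{1/6}\Theta|\rho|,\qquad|s|^p\le V(s)\le\Delta^C|s|^p. \tag{16}$$

Second, Lemma III.4 and (16) give a number $\Lambda$ with $1\le\Lambda\le C\log\Delta$ such that

$$\Big|\log\frac{V(s^+)}{V(s)}\Big|\le\frac\Lambda4,\qquad s\in\mathcal S\setminus\{0\}. \tag{17}$$

By homogeneity, (17) also holds with $s^+=R_ks$ for every $s\ne0$.

Third, $M$ is uniformly convex on bounded sets:

$$M(\rho+v)\ge M(\rho)+\langle\nabla M(\rho),v\rangle+\tfrac18\|v\|_*^2\qquad\text{if }\|\rho\|_*\le1,\ \|v\|_*\le7. \tag{18}$$

Indeed, $\|\cdot\|_*$ is the $L^p$ norm of a linear image. For real $x,y$, the first-order Taylor remainder of $|x+y|^p$ at $x$ is at least $\frac{p(p-1)}2y^2(|x|+|y|)^{p-2}$. Integrating and applying Hölder's inequality bounds the remainder of $M$ below by $\frac38\|v\|_*^2(\|\rho\|_*+\|v\|_*)^{p-2}$. This gives (18).

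The central estimate is that $\log V$, and not only $V$, increases on average from every point.

**Lemma III.6.** *For every $s\ne0$,*

$$\sum_{k=1}^n\log\frac{V(R_ks)}{V(s)}\ge\mu .$$

*Proof.* We show that (i) $V$ grows on average, (ii) marked nodes give an additional gain, and (iii) this gain pays for the concavity of the logarithm. By homogeneity assume $V(s)=1$. Then $|s|\le1$ and $\|\rho\|_*\le1$.

*(i) Growth on average.* Let $U_k$ be the change of $\|u\|_p^p$ under $R_k$, and let $Y_k=\langle\nabla M(\rho),d_k\rangle$.

For each hub $i$, the sum $\sum_k(|1-a_{ki}|^p-1)$ tends to $3\gamma$ as $\Delta\to\infty$, so it is at least $2\gamma$. For each pair $k^\pm_{\beta i}$ we use

$$|x+y|^p+|x-y|^p\ge2\max\{|x|^p,|y|^p\}\ge2|x|^p+\frac\gamma r\big(|y|^p-|x|^p\big),$$

with $x=(1-a(1+\delta^2))u_i$ and $y=\delta\mu\rho^0_{\beta i}$. Since $|x|\le|u_i|$, summing gives

$$\sum_kU_k\ge\gamma\|u\|_p^p+\frac\gamma r(\delta\mu)^p\sum_\beta\|\rho^0_\beta\|_p^p .$$

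By (13) and (15),

$$\sum_kY_k=2\mu M(\rho)-2\mu\theta\sum_\beta\|\rho^0_\beta\|_p^p .$$

The terms in $\rho^0$ cancel by the choice of $\theta$. As $\gamma\ge2\mu$,

$$\sum_k(U_k+Y_k)\ge2\mu. \tag{19}$$

We also need the sizes of these terms. If $k$ is hub $i$, then $|U_k|\le C|u_i|$. If $k$ is a neighbor of hub $i$, then $|U_k|\le C(a|u_i|+\delta\mu|\rho^0_{\beta i}|)$, where the last term occurs only for $k=k^\pm_{\beta i}$. At all other nodes $U_k=0$. Moreover $|Y_k|\le2\|d_k\|_*$. With (13) and (16), we obtain

$$\sum_kU_k^2\le C(|u|^2+\mu^2),\qquad\sum_k\big(Y_k^2+\|d_k\|_*^2\big)\le C\Delta^{1/3}\mu^2. \tag{20}$$

In particular $|Y_k|\le1$ and $\|d_k\|_*\le1$ for all $k$. At marked nodes we also have $|U_k|\le1$.

*(ii) The gain at marked nodes.* Let $b_i=\|\zeta_{\beta i}\|_*$, which does not depend on $\beta$, and let $\bar b_i=\min\{b_i,1\}$. By (16), $b_i\ge c\,\Theta a\delta|u_i|\ge c\Delta|u_i|$. Hence

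$$\bar b_i\ge|u_i|. \tag{21}$$

This is where the factor $h^{1/p-1/2}$ is needed.

Put $J_{\beta i}=\langle\nabla M(\rho),\zeta_{\beta i}\rangle$ if $b_i\le6$, and $J_{\beta i}=0$ otherwise. The numbers $m_\beta=\theta W(\rho_\beta)$ sum to at most $1$. By Hölder's inequality, $|J_{\beta i}|\le12\,m_\beta^{1-1/p}\bar b_i\le12\,m_\beta^{1/3}\bar b_i$. Therefore

$$\sum_\beta J_{\beta i}^2\le144\,r^{1/3}\,\bar b_i^2. \tag{22}$$

Define

$$\tau_k=U_k+Y_k-\|d_k\|_*^2\ \Big[\mp J_{\beta i}+\frac{\bar b_i^2}{16\Lambda}\Big],$$

where the bracket is present only for $k=k^\pm_{\beta i}$. We claim that $V(R_ks)\ge1+\tau_k$ for all $k$. There are three cases.

- If $k$ is not marked, the claim follows from the convexity of $M$.
- If $k=k^\pm_{\beta i}$ and $b_i\le6$, apply (18) to $v=d_k\mp\zeta_{\beta i}$. This vector satisfies $\|v\|_*\le7$ and $\|v\|_*^2\ge b_i^2/2-\|d_k\|_*^2$.
- If $k=k^\pm_{\beta i}$ and $b_i>6$, then $V(R_ks)\ge(b_i-2)^p\ge8$, while $\tau_k\le3$.

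*(iii) Taking logarithms.* We have

$$\log V(R_ks)\ge\tau_k-\Lambda\tau_k^2 .$$

For $\tau_k\ge-1/2$, this follows from $\log(1+\tau)\ge\tau-\tau^2$. For $\tau_k<-1/2$, the right side is below $-\Lambda/4$, and (17) applies.

Let $S=\sum_i\bar b_i^2$. The terms $\mp J_{\beta i}$ cancel in pairs, so (19) and (20) give

$$\sum_k\tau_k\ge2\mu-C\Delta^{1/3}\mu^2+\frac r{8\Lambda}S .$$

To bound $\tau_k^2$, separate the term $\bar b_i^2/(16\Lambda)$ from the others using $(x+y)^2\le2x^2+2y^2$. Then (20)–(22) give

$$\Lambda\sum_k\tau_k^2\le\frac r{64\Lambda}S+C\Lambda\Delta^{1/3}(\mu^2+S).$$

Altogether,

$$\sum_k\log V(R_ks)\ge\mu\big(2-C\Lambda\Delta^{1/3}\mu\big)+\Big(\frac r{16\Lambda}-C\Lambda\Delta^{1/3}\Big)S .$$

Since $\Lambda\le C\log\Delta$, $\mu=\Delta^{-2}$ and $r\ge\Delta/3$, the right side is at least $\mu$ for large $\Delta$. ∎

*Proof of Theorem III.3.* Fix a hub $i$ and start from $\lambda^0=\psi_i/|\psi_i|^2$, which Remark II.3 allows. Then $u_i=1$ and all other entries of $s(0)$ vanish. By Lemma III.4, $s(t)\in\mathcal S\setminus\{0\}$ for all $t$.

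Let $\nu_0=\mu/(2n\Lambda^2)$ and $Z=\log(V(s^+)/V(s))$. By (17), $e^{-\nu_0Z}\le1-\nu_0Z+\nu_0^2\Lambda^2$.

If $\|s\|_\infty\le1$, Lemma III.6 gives $\mathbb E[Z\mid s]\ge\mu/n$, and so $\mathbb E[e^{-\nu_0Z}\mid s]\le1-\nu_0\mu/(2n)$. If $\|s\|_\infty>1$, Lemma III.4 and (16) give $V(s^+)\ge1/25$. In both cases,

$$\mathbb E\big[V(s^+)^{-\nu_0}\mid s\big]\le\Big(1-\frac{\nu_0\mu}{2n}\Big)V(s)^{-\nu_0}+25 .$$

Hence $\sup_t\mathbb E\,V(s(t))^{-\nu_0}<\infty$. By (11) and (16), this gives (7) with $\nu=p\nu_0/2$. The last two assertions follow from Markov's inequality and Fatou's lemma. ∎

### E. Unconstrained Problems

The sets $X_k$ above have empty interior, which Assumption II.1 permits. The instability does not depend on this feature, or on having constraints at all.

**Corollary III.7.** *Let $K,\Delta,\sigma,\alpha$ be as in Theorem III.3. On the same tree there is an unconstrained problem with $\sigma$-strongly convex quadratic costs such that, for Lebesgue-almost every $\lambda(0)$, the gap $\Phi(\lambda(t))$ almost surely tends to infinity exponentially fast.*

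*Proof.* Take $f_k(y)=\frac12y^\top(\alpha^{-1}B_kD_kB_k^\top+\varepsilon I)^{-1}y$. By (9), this is $\sigma$-strongly convex for small $\varepsilon>0$. A firing of node $k$ multiplies $\lambda$ by

$$H_k(\varepsilon)=I-P_k\Big(F^\top DF+\alpha\varepsilon\sum_jA_j^\top A_j\Big).$$

We have $FH_k(0)=R_kF$ and $\det H_k(0)=\det R_k$, which is nonzero by Lemma III.4. By Lemma III.6 and (16), the top Lyapunov exponent of the random product of the $H_k(0)$ is at least $\mu/(pn)$.

For an i.i.d. product of finitely many invertible matrices with fixed positive probabilities, the Lyapunov exponents depend continuously on the matrices [16, Theorem A]. So the top exponent stays positive for small $\varepsilon>0$. By the theorems of Oseledets and Fubini, for almost every $\lambda(0)$ the norm $|\lambda(t)|$ almost surely grows exponentially. Finally, $\Phi(\lambda)\ge\frac\varepsilon2\sum_j|A_j\lambda|^2\ge\frac\varepsilon2|\lambda|^2$. ∎

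## IV. Conclusions

We have shown that the critical step-size of AsynPDD on networks of maximum degree $\Delta$ is $(4+o(1))\sigma/\Delta$. The corrections made possible by the duplicated constraints extend the safe range to twice the ascent limit. On particular problems they extend it by a factor of order $\Delta$, but no factor larger than two holds asymptotically for all networks. Condition (5) replaces the published rule and can be checked using only data from neighbors.

The upper bound is asymptotic, and the trees that attain it are large and have high-dimensional states. The exact critical value for a fixed degree, and its asymptotic value for scalar states, remain open.
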